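\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dg}{\mathrm{DG}}
\newcommand{\id}{\mathrm{id}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\title{On the sharpness of Musin's local bound for spherical codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Musin's extensions of the linear and semidefinite programming bounds estimate an average over a spherical code by its largest possible value at one point. We determine how much this step can lose for nearly antipodal pairs when the dimension is unrestricted. The loss is at most a factor of $4$ for every acute angle and at most $5/4$ for kissing arrangements, and both constants are optimal. For the distance distribution we find the exact angle at which the loss begins.
\end{abstract}

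\section{Introduction}

Let $0<\theta<\pi/2$ and $s:=\cos\theta$. An $(N,n,\theta)$ {\em spherical code} is a set $C$ of $N$ unit vectors in ${\mathbb R}^n$ whose pairwise inner products do not exceed $s$. Its {\em distance distribution} consists of the numbers $A_t:=\frac1N|\{(c,c')\in C^2: c\cdot c'=t\}|$. For $T\subset[-1,1)$ and a real function $g$ on $T$ put
$$
R_g(C):=\sum_{t\in T}A_t\,g(t),\qquad A(T):=\sum_{t\in T}A_t .
$$
Thus $A(T)$ is the average degree of the {\em distance graph} $\dg(C,T)$, in which $c$ and $c'$ are adjacent if $c\cdot c'\in T$.

Let $h_m(n)$ be the supremum of $g(c\cdot y_1)+\ldots+g(c\cdot y_m)$ over all unit vectors $c$ and all $(m,n,\theta)$ codes $\{y_1,\ldots,y_m\}$ with $c\cdot y_i\in T$. Let $h_0(n):=0$ and $\hat h(n):=\max_m h_m(n)$. Looking at one point of $C$ at a time, we get the {\em local bound}
\begin{equation}\label{local}
R_g(C)\le \hat h(n).
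\end{equation}

Musin \cite{mus08} combined (\ref{local}) with Delsarte's method \cite{DGS}. If $g=\sum f_kG_k^{(n)}$ is a non-negative combination of Gegenbauer polynomials, $f_0>0$, and $g\le0$ on $[-1,s]\setminus T$, then
\begin{equation}\label{lp}
f_0N\le g(1)+\hat h(n).
\end{equation}
This is how he proved that the kissing number in dimension four is 24. In \cite[Theorem 1]{mus19} he added the same term to the semidefinite programming bound of Bachoc and Vallentin \cite{BV}. For suitable $F$, $B$ and $f_0$ the result is
\begin{equation}\label{sdp}
f_0N^2\le F(1,1,1)+3(N-1)B+3N\hat h(n).
\end{equation}
See \cite{mus23} for later developments.

The number $\hat h(n)$ enters (\ref{lp}) and (\ref{sdp}) only through (\ref{local}). For this reason \cite[Theorem 2]{mus19} replaces $N\hat h(n)$ by $2\tau(G)$, where $\tau(G)$ is the largest sum of $g$ over the edges of a code with distance graph $G$. Musin notes that $2\tau(G)\le N\hat h(n)$ and examines graphs of degree at most two. If nothing is known about $G$ or $N$, the best constant that can replace $\hat h(n)$ is
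$$
\bar h(n):=\sup_{G}\frac{2\tau(G)}{|V(G)|}=\sup_{C\subset{\mathbb S}^{n-1}}R_g(C).
$$
We ask: {\em how much smaller than $\hat h$ can $\bar h$ be?} In other words, can a worst configuration occur around all points of a code at once?

\medskip

We consider nearly antipodal pairs, as in \cite[Sect.~4]{mus19}. Throughout the paper
$$
T=[-1,-a),\qquad \sqrt s<a<1,
$$
and $g$ is bounded and continuous on $T$. In this range the degrees of $\dg(C,T)$ are bounded independently of $n$. Their largest possible value is
\begin{equation}\label{mu}
\mu=m\quad\mbox{for}\quad a_{m+1}\le a<a_m,\qquad a_m:=\sqrt{s+(1-s)/m},
\end{equation}
see \cite{BM,mus08,Pf} and Lemma \ref{lem2} below. So $h_m(n)$ and $\hat h(n)$ are constant for $n>\mu$, and we denote these constants by $h_m$ and $\hat h$. The sequence $\bar h(n)$ is non-decreasing, and we denote its limit by $\bar h$. For $g=1$ we have $\hat h=\mu$, and we write $\bar\mu$ for $\bar h$.

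The closest earlier work besides \cite{mus19} is that of Pfender \cite{Pf}. He distinguished the inequalities that hold on average over a code from those that hold at each point, and found a sharp dimension-free inequality of the second kind, see (\ref{pf}). We do not know of any earlier quantitative comparison of the two kinds. We prove the following.

\begin{itemize}
\item[(i)] We always have $\hat h\le4\bar h$, and $4$ is optimal (Theorem \ref{thm2}, Corollary \ref{cor2}).
\item[(ii)] If $\theta\le\pi/3$, then $\bar h\ge h_m$ for all $m\ne2,3$. So nothing is lost unless $\hat h$ is attained only by two or three points (Theorem \ref{thm3}).
\item[(iii)] If $\theta=\pi/3$, then $\hat h\le\frac54\bar h$, and equality can occur (Theorem \ref{thm4}).
\item[(iv)] Let $m\ge3$. Then $\bar\mu=\mu$ for all $a$ with $\mu=m$ if and only if $s\ge 2/\bigl(m(1+\sqrt{4m-3})\bigr)$ (Theorem \ref{thm5}).
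\item[(v)] If $s=a^{\gamma}$ with fixed $\gamma\in(2r,2r+2)$, $r=1,2,\ldots$, then $\mu/\bar\mu\to4\cos^2\frac{\pi}{r+2}$ as $a\to0$ (Theorem \ref{thm6}).
\end{itemize}

From now on a {\em code} is a finite spherical code with angle $\theta$ in any dimension. Our results concern the limit $\bar h$. They do not exclude a larger gain in a fixed small dimension or for a particular graph $G$.

\section{New construction of spherical codes}

In this section we show that a symmetric code indexed by an infinite tree can be made finite at an arbitrarily small cost.

\begin{defn}
Let $\Gamma_m$ be the group with generators $\gamma_1,\ldots,\gamma_m$ and relations $\gamma_i^2=\id$. Let $|w|$ be the length of the reduced word $w$. The edges $\{w,w\gamma_i\}$ make $\Gamma_m$ an $m$--regular tree. A real function $\varphi$ on $\Gamma_m$ is called positive definite if there are unit vectors $x_w$ in a Hilbert space with $x_v\cdot x_w=\varphi(v^{-1}w)$.
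\end{defn}

Note that if $\psi$ is positive definite, then so is $(-1)^{|w|}\psi(w)$.

\begin{thm}\label{thm1}
Let $0<d\le1$ and $0<\rho<1$. Let $\varphi$ be positive definite on $\Gamma_m$, with $\varphi(\gamma_i)=-t_i\le0$ and $-d\le\varphi(w)\le s$ for $|w|\ge2$. Then there are a code $C$ and $m$ disjoint perfect matchings of $C$ such that $c\cdot c'=-\rho t_i$ for all pairs in the $i$th matching, and $-d\le c\cdot c'\le s$ for all other pairs of distinct points.
\end{thm}

The first two steps of the proof are known techniques for approximating representations and actions of free groups by finite ones, see \cite{Choi,Bow,LS}. They do not keep distant vertices apart. For this we use the mod 2 homology cover and its embedding in a cube, as in \cite{AGS}.

\begin{proof}
Let $\eta=\sqrt\rho$. Choose an integer $R\ge2$ with $\eta^R\le\min\{d,s\}$, and $\varepsilon>0$ with
$$
s+\varepsilon<1,\quad m\varepsilon\le1-\eta,\quad \eta(s+\varepsilon)\le s,\quad \eta(d+\varepsilon)\le d .
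$$

{\em Step 1.} Let $E$ be the span of all $x_w$ with $|w|\le R+1$, and let $W=\{w:|w|\le R\}$. The map $x_w\mapsto x_{\gamma_iw}$, $w\in W\cup\gamma_iW$, preserves inner products. So it defines an orthogonal involution of a subspace of $E$. Extend it by the identity on the orthogonal complement to $U_i\in O(E)$. Then $U_{i_1}\cdots U_{i_k}x_{\id}=x_w$ for every reduced word $w=\gamma_{i_1}\cdots\gamma_{i_k}$ with $k\le R$.

{\em Step 2.} Partition $O(E)$ into finitely many Borel sets $P_\alpha$ of diameter at most $\varepsilon/(2R)$ in the operator norm, and pick $V_\alpha\in P_\alpha$. Let $n_\alpha$ and $n^i_{\alpha\beta}$ be the Haar measures of $P_\alpha$ and $P_\alpha U_i\cap P_\beta$. Then
$$
\sum_\beta n^i_{\alpha\beta}=n_\alpha,\qquad \sum_\alpha n^i_{\alpha\beta}=n_\beta .
$$
This homogeneous linear system has integer coefficients. Hence it has a solution in non-negative integers with the same support, and we now use the same letters for that solution.

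Take two vertex classes, each with $n_\alpha$ vertices of label $\alpha$. For every $i$ join them by a perfect matching of color $i$ that has $n^i_{\alpha\beta}$ edges from label $\alpha$ in the first class to label $\beta$ in the second. Call this multigraph $H$. For a vertex $v$ with label $\alpha$ put $V_v=V_\alpha$ and $y_v=V_vx_{\id}$.

If $uv$ has color $i$, then $\|V_uU_i-V_v\|\le\varepsilon/R$. Since $U_i^2=I$, this holds for both orders of $u,v$. The colors along a non-backtracking walk from $u$ to $v$ form a reduced word $w$. Therefore
\begin{equation}\label{approx}
|y_u\cdot y_v-\varphi(w)|\le\varepsilon\qquad\mbox{if } 1\le|w|\le R .
\end{equation}
In particular $y_u\cdot y_v<1$, so $u\ne v$. Thus $H$ has no cycles of length at most $R$.

{\em Step 3.} Fix a vertex $o$ of $H$. Let $X$ be the family of all edge sets $F$ whose set of odd degree vertices is $\{o\}\triangle\{v\}$ for some vertex $v=v(F)$. The $i$th matching of $X$ joins $F$ to $F\triangle\{f\}$, where $f$ is the edge of color $i$ at $v(F)$. Define
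$$
K(F,F'):=\eta^{|F\triangle F'|}\;y_{v(F)}\cdot y_{v(F')} .
$$
The first factor is a principal submatrix of a tensor power of $\left(\begin{smallmatrix}1&\eta\\ \eta&1\end{smallmatrix}\right)$. By the Schur product theorem, $K$ is positive semidefinite.

Let $F\ne F'$ and $D=F\triangle F'$. If $|D|>R$, then $|K(F,F')|\le\min\{d,s\}$. If $|D|\le R$, then $D$ is a forest whose set of odd degree vertices is $\{v(F)\}\triangle\{v(F')\}$. So $D$ is a path from $v(F)$ to $v(F')$, and (\ref{approx}) applies. For $2\le|D|\le R$ we get $-d\le K(F,F')\le s$. If $|D|=1$, then the pair lies in one of the matchings, say the $i$th, and $|\eta K(F,F')+\rho t_i|\le\varepsilon$.

Consider the matrix $\eta K+(1-\eta)I+Z$, where $Z$ is supported on the matchings and makes these entries exactly $-\rho t_i$. Since $\|Z\|\le m\varepsilon\le1-\eta$, this matrix is positive semidefinite. It is the Gram matrix of the required code.
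\end{proof}

Note that $\bar h$ would not change if we admitted only exponentially large codes. Let $C$ be any code, let $n\ge|C|$, and let $\omega_n$ be the normalized area of a cap of radius $\theta$ in ${\mathbb S}^{n-1}$. Given $N'$ unit vectors, all their inner products with a randomly rotated copy of $C$ lie in $[-s,s]$ with probability at least $1-2\omega_n|C|N'$. Adding copies one by one, we get a code with at least $1/(2|C|\omega_n)$ points and the same value of $R_g$.

\medskip

The next lemma supplies positive definite functions. It is a case of Bo\.zejko's free product construction \cite{Boz}.

\begin{lem}\label{lem1}
Let $e,p_1,\ldots,p_m$ be unit vectors with $p_i\perp e$. Let $|t_i|\le1$ and $\sigma_i=\sqrt{1-t_i^2}$. Let $M_i$ be the symmetric operator with
$$
M_ie=t_ie+\sigma_ip_i,\qquad M_ip_i=\sigma_ie-t_ip_i,\qquad M_i=0\ \mbox{ on }\{e,p_i\}^\perp .
$$
Then the function $\psi(\gamma_{i_1}\cdots\gamma_{i_k}):=e\cdot M_{i_1}\cdots M_{i_k}e$, defined on reduced words, is positive definite.
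\end{lem}

\begin{proof}
Let $U_i^\pm$ equal $M_i$ on the plane of $e,p_i$ and $\pm I$ on its orthogonal complement. These are orthogonal involutions with mean $M_i$. Assign $U_i^+$ or $U_i^-$ to each edge $\{w,w\gamma_i\}$, independently and with equal probabilities. Let $x_w$ be the ordered product of the operators on the path from $\id$ to $w$, applied to $e$. Then $x_w$ is a unit vector, and the expectation of $x_v\cdot x_w$ is $\psi(v^{-1}w)$.
\end{proof}

When a reduced word $w$ of length $k$ is fixed, we let the index $j$ refer to its $j$th letter. Write $M_j\cdots M_1e=\psi_je+\beta_jp_j$, and put $\kappa_j=-p_j\cdot p_{j+1}$ and $b_j=\kappa_j\beta_j$. The projection of $M_j\cdots M_1e$ to the plane of $e,p_{j+1}$ is $\psi_je-b_jp_{j+1}$. Hence $\psi(w)=\psi_k$, where $\psi_1=t_1$, $\beta_1=\sigma_1$ and
\begin{equation}\label{rec}
\psi_{j+1}=t_{j+1}\psi_j-\sigma_{j+1}b_j,\qquad \beta_{j+1}=\sigma_{j+1}\psi_j+t_{j+1}b_j .
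\end{equation}

\noindent{\bf Example 1.} Let $q=m-1\ge1$ and $|z|\le m$. Take all $t_i=z/m$ and $p_i\cdot p_j=-1/q$ for $i\ne j$. By (\ref{rec}) we have $\sigma_j\beta_j=\psi_{j-1}-t_j\psi_j$, where $\psi_0=1$. So $\psi(w)=\Phi_{|w|}(z)$, where
\begin{equation}\label{sph}
\Phi_0=1,\qquad \Phi_1=z/m,\qquad z\Phi_k=q\Phi_{k+1}+\Phi_{k-1}\quad(k\ge1).
\end{equation}
These are the classical spherical functions of the tree \cite{FN}.

\section{Sharpness of the local bound}

\begin{defn}
A tuple $(t_1,\ldots,t_m)$ with $\sqrt s<t_i\le1$ is a star if there are unit vectors $e,y_1,\ldots,y_m$ with $e\cdot y_i=t_i$ and $y_i\cdot y_j\le s$ for $i\ne j$. For $t,t'\in[\sqrt s,1)$ put
$$
\kappa(t,t'):=\frac{tt'-s}{\sqrt{(1-t^2)(1-t'^2)}},\qquad \kappa_{ij}:=\kappa(t_i,t_j).
$$
\end{defn}

Thus $h_m$ is the supremum of $\sum g(-t_i)$ over stars with all $t_i>a$. The function $\kappa$ is non-negative and increasing in each variable. If $m\ge2$, then all $t_i<1$, since $y_i=e$ would give $y_i\cdot y_j=t_j>s$. The following facts are essentially those of \cite[Lemma 4.2, Theorem 4.3]{Pf}.

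\begin{lem}\label{lem2}
Every star satisfies
\begin{equation}\label{pf}
\sum_{i=1}^m(t_i^2-s)\le1-s .
\end{equation}
If $m\ge2$, then every symmetric matrix with unit diagonal and $(i,j)$ entries in $[-\kappa_{ij},0]$ is positive semidefinite, and the $y_i$ can be chosen with $y_i\cdot y_j=s$. For $t>\sqrt s$, the $m$--tuple $(t,\ldots,t)$ is a star if and only if $t\le a_m$.
\end{lem}

\begin{proof}
We have
$$
\Bigl(\sum t_i^2\Bigr)^2\le\Bigl\|\sum t_iy_i\Bigr\|^2\le(1-s)\sum t_i^2+s\Bigl(\sum t_i\Bigr)^2\le(1-s+sm)\sum t_i^2,
$$
which gives (\ref{pf}). Write $y_i=t_ie+\sigma_ip_i$ with unit vectors $p_i\perp e$. Then $y_i\cdot y_j\le s$ means $p_i\cdot p_j\le-\kappa_{ij}$. The quadratic form of a matrix as in the statement is therefore at least $\|\sum|x_i|p_i\|^2\ge0$. In particular we may take $p_i\cdot p_j=-\kappa_{ij}$, that is, $y_i\cdot y_j=s$. The last claim follows from (\ref{pf}) and $\kappa(a_m,a_m)=1/(m-1)$.
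\end{proof}

\begin{thm}\label{thm2}
For every $\theta<\pi/2$ and all $a$ and $g$ we have $\bar h\le\hat h\le4\bar h$.
\end{thm}

\begin{proof}
The first inequality is (\ref{local}). Fix $t\in(a,1]$, and let $D=(1-s)/(t^2-s)$ and $m=\lceil D/4\rceil$. We claim that $\bar h\ge mg(-t)$. For $m=1$ a code with two points shows this. Let $q=m-1\ge1$. Define $u>0$ by $u^2=s+(1-s)/(4q)$. Since $q<D/4$, we have $t<u<1$. Put
$$
\lambda=s/u,\qquad \psi(\id)=1,\qquad \psi(w)=u\lambda^{|w|-1}\quad(w\ne\id).
$$

We check that $\psi$ is positive definite. Take a finite subtree of $\Gamma_m$ with adjacency matrix $A$ and diagonal degree matrix $\Delta$. Let $K=(\lambda^{|v^{-1}w|})$ be Haagerup's kernel \cite{Haa} on it. It is positive semidefinite, since a tree embeds isometrically in a cube. Direct multiplication gives
$$
\bigl(I-\lambda A+\lambda^2(\Delta-I)\bigr)K=(1-\lambda^2)I .
$$
Since $\|A\|\le2\sqrt q$, all eigenvalues of $K$ are at least $(1-\lambda^2)/(1+\lambda\sqrt q)^2$. The matrix of $\psi$ is $\frac u\lambda\bigl(K-(1-\frac\lambda u)I\bigr)$. So it suffices to show that
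$$
\frac{u^2-s}{u^2}\le\frac{u^2-s^2}{(u+s\sqrt q)^2},\quad\mbox{i.e.}\quad (u^2-s)(2u\sqrt q+sq)\le(1-s)u^2 .
$$
With $y=2u\sqrt q$ this reads $y+sq\le y^2$. It holds because $y^2-y\ge(y^2-1)/2=(4q-1)s/2$.

We have $|\psi(w)|\le s$ for $|w|\ge2$. Apply Theorem \ref{thm1} to $(-1)^{|w|}\psi$ with $d=s$ and $\rho=t/u$. We get a code with $R_g(C)=mg(-t)$, which proves the claim.

Since $\bar h\ge0$ and $m\ge D/4$, the claim gives $g(-t)\le4\bar h\,(t^2-s)/(1-s)$ for all $t\in(a,1]$. Sum this over a star and use (\ref{pf}).
\end{proof}

Note that no such constant exists at $\theta=\pi/2$. There $\mu=\lceil a^{-2}\rceil-1$, while $\|\sum_{c\in C}c\|^2\ge0$ gives $\bar\mu\le a^{-1}$.

\medskip

For $\theta\le\pi/3$ a whole star can usually be reproduced around every point.

\begin{lem}\label{lem3}
Let $s\ge1/2$, and let $(t_1,\ldots,t_m)$, $m\ge2$, be a star. Define $\psi$ by Lemma \ref{lem1} with $p_i\cdot p_j=-\kappa_{ij}$, and let $\varphi(w)=(-1)^{|w|}\psi(w)$.
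\begin{enumerate}
\item If $2\le|w|\le4$, then $|\varphi(w)|\le s$.
\item If $\kappa_{ij}\le3/4$ for all $i\ne j$, then $-\sqrt s\le\varphi(w)\le s$ for all $|w|\ge2$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix a reduced word of length $k$. We use the notation of (\ref{rec}), and mark with $*$ the corresponding quantities for the reversed word. We have $\sigma_j^2\le1/2\le t_j^2$. Put $E_j=\psi_j^2+\beta_j^2$. Then $E_1=1$ and $E_{j+1}=\psi_j^2+b_j^2\le E_j$. By (\ref{rec}),
\begin{equation}\label{beta}
\psi_2=s,\qquad \beta_2\ge0,\qquad \beta_3\ge0,\qquad \beta_2^2=1-s^2-(1-\kappa_1^2)\sigma_1^2 .
\end{equation}

1. We have $\psi_3=t_3s-\sigma_3b_2$, so $(1-\sqrt3)/(2\sqrt2)\le\psi_3\le s$. For $k=4$, splitting the word in the middle gives $\psi_4=s^2-\kappa_2\beta_2\beta_2^*$. This number lies in $[2s^2-1,s^2]\subset[-s,s]$.

2. By (\ref{beta}),
\begin{equation}\label{b2}
b_2^2\le\frac9{16}\Bigl(\frac34-\frac7{16}\sigma_1^2\Bigr)\le\frac7{16}-\frac{\sigma_1^2}4 .
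\end{equation}
We claim that $b_2\le B$, where $B:=\sqrt{7/16-\sigma_3^2/4}$. If $t_1\le t_3$, this follows from (\ref{b2}). Otherwise let $b'$ be the value of $b_2$ for the first three letters read backwards. Then $b'\le B$ by (\ref{b2}). The identity $t_3s-\sigma_3b_2=\psi_3=t_1s-\sigma_1b'$ gives $\sigma_3b_2\le\sigma_1b'\le\sigma_3B$, as claimed.

Let $k=5$. Then $0\le b_2,b_2^*\le B$ and
$$
\psi_5=(se-b_2p_3)\cdot M_3(se-b_2^*p_3)=t_3(s^2-b_2b_2^*)-s\sigma_3(b_2+b_2^*).
$$
So $\psi_5\le s^2$. Since $B^2>1/4$ and $2s\ge1$,
$$
-\psi_5\le B^2-\frac14+s(\sigma_3^2+B^2)\le s\Bigl(3B^2-\frac12+\sigma_3^2\Bigr)=s\Bigl(\frac{13}{16}+\frac{\sigma_3^2}4\Bigr)<s .
$$

For longer words we use $E_{j+1}\le\frac9{16}E_j+\frac7{16}\psi_j^2$. Since $|\psi_2|,|\psi_3|\le s$, it gives
$$
E_4\le s^2+\frac{81}{256}(1-s^2)\le s .
$$
The last step holds because $81/256<1/3\le s/(1+s)$. For $k=6$ we get
$$
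-\sqrt s\le\psi_6=\psi_3\psi_3^*-\kappa_3\beta_3\beta_3^*\le s^2,
$$
and here $\varphi(w)=\psi_6$. For $k\ge7$ we use $M_4^3=M_4$:
$$
|\psi_k|=\bigl|(M_4M_3M_2M_1e)\cdot M_4(M_4M_5\cdots M_ke)\bigr|\le\sqrt{E_4E^*_{k-3}}\le s .
$$
\end{proof}

\begin{lem}\label{lem4}
If $s\ge1/2$ and $m\ge4$, then every star has $\kappa_{ij}<3/4$ for all $i\ne j$.
\end{lem}

\begin{proof}
It suffices to consider $\kappa=\kappa_{12}$. Let $u_i=\kappa(t_i,\sqrt s)$, $U=u_1^2+u_2^2$ and $P=u_1u_2$. Since $u_i\le\kappa_{i3},\kappa_{i4}$ for $i=1,2$, Lemma \ref{lem2} gives
$$
0\le\det\begin{pmatrix}1&-\kappa&-u_1&-u_1\\-\kappa&1&-u_2&-u_2\\-u_1&-u_2&1&0\\-u_1&-u_2&0&1\end{pmatrix}=1-\kappa^2-4\kappa P-2U .
$$
Suppose that $\kappa\ge3/4$. Then $2U+3P\le7/16$.

Write $\sqrt s=\tanh\xi$ and $t_i=\tanh(\xi+\xi_i)$. The addition formulas give $u_i=\sqrt s\sinh\xi_i$ and $\kappa=\sqrt s\sinh(\xi_1+\xi_2)+(1+s)\sinh\xi_1\sinh\xi_2$. By the Cauchy--Schwarz inequality,
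$$
\kappa=u_1\sqrt{1+u_2^2/s}+u_2\sqrt{1+u_1^2/s}+(1+1/s)P\le\sqrt{2U(1+U)}+3P .
$$
The polynomial $2U^2-0.8U+0.09$ is positive, so $\sqrt{2U(1+U)}\le2U+0.3$. Thus $\kappa\le0.3+7/16<3/4$, a contradiction.
\end{proof}

\begin{thm}\label{thm3}
Let $\theta\le\pi/3$, and let $(t_1,\ldots,t_m)$ be a star with all $t_i>a$. If $m\ne2,3$, or if $\kappa_{ij}\le3/4$ for all $i\ne j$, then $\bar h\ge\sum g(-t_i)$. In particular,
$$
\bar h\ge h_m\quad\mbox{for all } m\le\mu,\ m\ne2,3 .
$$
\end{thm}

\begin{proof}
For $m=1$ take a code with two points. In the other cases Lemmas \ref{lem3} and \ref{lem4} let us apply Theorem \ref{thm1} with $d=\sqrt s<a$. For $\rho$ close to 1 we get a code with $R_g(C)=\sum g(-\rho t_i)$. Let $\rho\to1$.
\end{proof}

For the upper bounds on $\bar h$ we need one more observation. Suppose that the points $c,y_1,\ldots,y_m$ of a code satisfy $c\cdot y_i\le-a_m$. Then
$$
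m^2a_m^2\le\|y_1+\ldots+y_m\|^2\le m+m(m-1)s=m^2a_m^2 .
$$
So equality holds throughout, and
\begin{equation}\label{rigid}
y_1+\ldots+y_m=-ma_mc,\qquad c\cdot y_i=-a_m,\qquad y_i\cdot y_j=s\quad(i\ne j).
\end{equation}

\begin{thm}\label{thm4}
Let $\theta=\pi/3$. Then $\hat h\le\frac54\bar h$ for all $a$ and $g$. Equality holds if $g=1$ and $a<\sqrt3/2$ is close enough to $\sqrt3/2$.
\end{thm}

\begin{proof}
By Theorem \ref{thm3} we only have to consider stars with $m=2$ and $m=3$. Write $g_i=g(-t_i)$.

Let $m=2$. Take the function $\varphi$ of Lemma \ref{lem3} and five consecutive vertices of the path $\Gamma_2$. By part 1 of the lemma, their vectors form a code with $R_g=\frac45(g_1+g_2)$.

Let $m=3$ and $t_3\le t_1,t_2$. Suppose first that $t_3\ge a_4$, so that $\kappa(t_3,t_3)\ge1/3$. The identity
$$
(t_1t_3-s)(t_2t_3-s)-(t_1t_2-s)(t_3^2-s)=s(t_1-t_3)(t_2-t_3)
$$
shows that $\kappa_{13}\kappa_{23}\ge\kappa_{12}/3$. Taking a determinant in Lemma \ref{lem2}, we get
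$$
1-\kappa_{12}^2\ge\kappa_{13}^2+\kappa_{23}^2+2\kappa_{12}\kappa_{13}\kappa_{23}\ge\frac23(1+\kappa_{12})\kappa_{12}.
$$
Hence $\kappa_{13},\kappa_{23}\le\kappa_{12}\le3/5$, and Theorem \ref{thm3} applies.

Now suppose that $t_3<a_4$. Then $(t_3,t_3,t_3,t_3)$ is a star, so $g_3\le\bar h/4$. It remains to prove that $g_1+g_2\le\bar h$. Let $S=t_1+t_2$ and $Q=t_1^2+t_2^2$. Choose the $y_i$ with $y_i\cdot y_j=1/2$. The projection of $e$ to their span has squared length $2(Q+t_3^2)-\frac12(S+t_3)^2\le1$. This expression increases in $t_3$ for $t_3\ge1/\sqrt2$, so
$$
2S^2\le4Q\le(S+1/\sqrt2)^2 .
$$
Thus $\sqrt2<S\le1+1/\sqrt2$. Put $c_i=2t_i-1$, $i=1,2$. Then
$$
c_1^2+c_2^2-1=4Q-4S+1\le\Bigl(S-1-\frac1{\sqrt2}\Bigr)\Bigl(S-3+\frac3{\sqrt2}\Bigr)\le0 .
$$
Let $c_3=\sqrt{1-c_1^2-c_2^2}$, let $e_0,\ldots,e_4$ be orthonormal, and put
$$
f_1=c_1e_1+c_2e_2+c_3e_3,\qquad f_2=-c_2e_1+c_1e_2+c_3e_4 .
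$$
Consider the eight points $(e_0\pm e_i)/\sqrt2$ and $-(e_0\pm f_i)/\sqrt2$, $i=1,2$. Each of them has inner products $0,\frac12,\frac12,t_1-1,t_2-1,-t_1,-t_2$ with the others. So they form a code with $R_g=g_1+g_2$. This proves $\hat h\le\frac54\bar h$.

Finally, let $g=1$ and $a_3\le a<a_2=\sqrt3/2$. Then $\hat h=2$. Suppose that for $a$ arbitrarily close to $a_2$ some distance graph has a non-backtracking walk $x_0,\ldots,x_5$. Place these points in ${\mathbb R}^6$ and pass to a limit. By (\ref{rigid}), $x_{j-1}+x_{j+1}=-\sqrt3\,x_j$, and so $x_0\cdot x_j=\cos(5\pi j/6)$. Then $x_0\cdot x_5=\sqrt3/2$, which is impossible in a code. So for $a$ close to $a_2$ every component of $\dg(C,T)$ is a path with at most five vertices, and $\bar h\le8/5$.
\end{proof}

\section{Bounds for the distance distribution}

Now let $g=1$. We compare $\bar\mu=\sup_CA(T)$ with the local bound $\mu$ from (\ref{mu}).

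\begin{defn}
For $m\ge3$ put
$$
\ell:=\frac{1+\sqrt{4m-3}}2,\qquad s_m:=\frac1{m\ell}.
$$
\end{defn}

With $q=m-1$ we have $\ell^2=\ell+q$ and $2\le\ell\le q$. The number $-\ell$ is the least eigenvalue of a Moore graph of degree $m$ and diameter two. The embedding of such a graph in the corresponding eigenspace has inner products $-\ell/m$ and $s_m$. For example, $s_3=1/6$ comes from the Petersen graph, and $s_7=1/21$ from the Hoffman--Singleton graph. The next theorem holds whether or not the Moore graph exists.

\begin{thm}\label{thm5}
Let $m\ge3$ and $a_{m+1}\le a<a_m$, so that $\mu=m$.
\begin{enumerate}
\item If $s\ge s_m$, then some code has an $m$--regular distance graph. Hence $\bar\mu=\mu$.
\item If $s<s_m$ and $a$ is close enough to $a_m$, then $\bar\mu\le\frac{2m(m-1)}{2m-1}<\mu-\frac12$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $t=a_m$ and $z=mt$, so that $z^2=m+mqs$. Let $\varphi_k=\Phi_k(-z)$. By (\ref{sph}),
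$$
\varphi_1=-t,\qquad\varphi_2=s,\qquad\varphi_3=\frac{t(1-ms)}q=\frac{z(2m-1-z^2)}{mq^2},
$$
and therefore $mq^2(s-\varphi_3)=(z+m)(z^2-z-q)$. Thus
\begin{equation}\label{equiv}
\varphi_3\le s\iff z\ge\ell\iff s\ge s_m .
\end{equation}

1. We show that $\varphi_k\le s$ for all $k\ge2$. Then Example 1 and Theorem \ref{thm1}, with $d=1$ and $\rho t>a$, give a code in which every degree is at least $m$, and so exactly $m$.

For $s\ge1/2$ the inequalities follow from Lemma \ref{lem3}, since $\kappa(t,t)=1/q$. Let $s_m\le s\le1/2$. Put $c=z^2-2q=1-q+mqs$. Then $|c|\le q^2/2$. By (\ref{sph}), $q^2\varphi_{k+2}=c\varphi_k-\varphi_{k-2}$ for $k\ge2$, so
\begin{equation}\label{contr}
|\varphi_{k+2}|\le\tfrac12|\varphi_k|+\tfrac14|\varphi_{k-2}| .
\end{equation}

We have $-ts\le\varphi_3\le s$. The ratio $\varphi_4/s=(c-1/s)/q^2$ is at most $1/2$ and increases with $s$. At $s=s_m$ we have $z=\ell$ and $\varphi_3=s$, so there the ratio is $-(\ell+1)/q\ge-3/2$. Hence $-\frac32s\le\varphi_4\le\frac12s$.

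Put $x=ms$ and $x_0=ms_m=1/\ell\le1/2$. Then
$$
q^2\varphi_5=c\varphi_3+t=t\bigl(1+(x-1+1/q)(1-x)\bigr).
$$
The first expression shows that $\varphi_5\ge-s/2$. The product $(x-1+1/q)(1-x)$ is positive only for $1-1/q<x<1$, and there it is at most $(x-x_0)/2\le\sqrt{x/x_0}-1$. So $q^2\varphi_5\le t\sqrt{s/s_m}$. Since $t^2/s$ decreases with $s$, we have $t\le\frac\ell m\sqrt{s/s_m}$. Together these give $q^2\varphi_5\le\ell^2s\le q^2s$. Now (\ref{contr}) yields $|\varphi_k|\le s$ for all $k\ge6$ by induction.

2. Suppose that for $a$ arbitrarily close to $a_m$ some distance graph has adjacent vertices $u,v$ of degree $m$. Keep only $u$, $v$ and their neighbors, place them in ${\mathbb R}^{2m}$, and pass to a limit. Then (\ref{rigid}) holds at $u$ and at $v$. The other $q$ neighbors of $u$ have sum $-zu-v$, and those of $v$ have sum $-zv-u$. These two sets are disjoint, since their inner products with $v$ are $s$ and $-t$ respectively. Therefore
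$$
q^2s\ge(zu+v)\cdot(zv+u)=\frac zm(2m-1-z^2)=q^2\varphi_3,
$$
contrary to (\ref{equiv}). So for $a$ close to $a_m$ every edge has an end of degree less than $m$. Summing $1/\deg u+1/\deg v$ over the edges $uv$, we get $N\ge\frac12NA(T)\bigl(\frac1m+\frac1{m-1}\bigr)$.
\end{proof}

Since $s_m$ decreases with $m$, and an antipodal pair settles the case $\mu=1$, we obtain the following.

\begin{cor}\label{cor1}
If $\cos\theta\ge1/6$, then $\bar\mu=\mu$ whenever $\mu\ne2$. This fails for every acute $\theta$ with $\cos\theta<1/6$.
\end{cor}

Closer to the right angle the local bound can be improved by a constant factor. We use a result of Jiang \cite[Lemma 6]{Jia}: {\em a graph with average degree $d\ge1$ has, for every $r\ge1$, a ball of radius $r$ whose induced subgraph has spectral radius at least $2\sqrt{d-1}\cos\frac\pi{r+2}$.} Jiang and Polyanskii \cite{JP} applied an estimate of this kind to equiangular lines. Our matching construction uses a modified tridiagonal matrix of the tree, an idea familiar from the spectral bounds for regular graphs in \cite{CKNV}.

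\begin{thm}\label{thm6}
Let $r\ge1$ be an integer. Every code satisfies
\begin{equation}\label{ab}
A(T)\le1+\frac1{4\cos^2\frac\pi{r+2}}\left(\frac{1+s\mu^r}{a+s}\right)^2 .
\end{equation}
If $a\to0$, $s/a^{2r}\to0$ and $s/a^{2r+2}\to\infty$, then (\ref{ab}) is asymptotically sharp, and
$$
\frac\mu{\bar\mu}\to4\cos^2\frac\pi{r+2}.
$$
\end{thm}

\begin{proof}
We may assume that $A(T)\ge1$. Let $Y$ be the ball in $\dg(C,T)$ given by Jiang's result. Let $\Lambda$ be its spectral radius and $x$ a non-negative unit eigenvector for $\Lambda$. We have $|Y|-1\le\mu\sum_{j<r}(\mu-1)^j\le\mu^r$. So
$$
0\le\Bigl\|\sum_{c\in Y}x_c\,c\Bigr\|^2\le1+s\Bigl(\bigl(\textstyle\sum x_c\bigr)^2-1\Bigr)-(a+s)\Lambda\le1+s\mu^r-(a+s)\Lambda,
$$
which gives (\ref{ab}). In the stated limit $a^2\mu\to1$ and $s\mu^r\to0$. Hence $\limsup a^2\bar\mu\le1/(4\cos^2\frac\pi{r+2})$.

For the lower bound fix $L>0$, and let $m=q+1$ with $q\ge(L+4)^2$. Let $J$ be the symmetric tridiagonal matrix with rows $0,\ldots,r+1$, off-diagonal entries $\sqrt m,\sqrt q,\ldots,\sqrt q$, and diagonal $0,\ldots,0,-L\sqrt q$. Then $\|J\|\le(L+3)\sqrt q\le m$. Let $\lambda>0$ be its largest eigenvalue, and put
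$$
\varphi_k:=\bigl((I-J/\lambda)\,\Phi_k(J)\bigr)_{00}.
$$
Since $\varphi_0=1$, the sequence $(\varphi_k)$ is a convex combination of the sequences $(\Phi_k(z))$, where $z$ runs over the eigenvalues of $J$. By Example 1, the function $w\mapsto\varphi_{|w|}$ is positive definite on $\Gamma_m$.

A closed walk from row 0 that uses the last diagonal entry has length at least $2r+3$. So for $k\le2r+2$ the entry $(J^k)_{00}$ is the number of closed walks of length $k$ from a vertex of the $m$--regular tree. The polynomial $\Phi_k$, applied to the adjacency operator of the tree, averages over the vertices at distance $k$. Hence $\Phi_k(J)_{00}=0$ for $1\le k\le2r+2$. By (\ref{sph}),
$$
\varphi_1=-1/\lambda,\qquad\varphi_k=0\quad(2\le k\le2r+1).
$$
Induction in (\ref{sph}) gives $|\Phi_k(z)|\le\bigl((L+4)/\sqrt q\bigr)^k$ for $|z|\le(L+3)\sqrt q$. Therefore $\varphi_k\le\bigl((L+4)^2/q\bigr)^{r+1}$ for all $k\ge2$.

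As $m\to\infty$, $\lambda/\sqrt q$ tends to the largest eigenvalue $\lambda_L$ of the matrix $\lim J/\sqrt q$. Fix $0<\varepsilon<1$ and take $m=\lfloor(1-\varepsilon)/(a\lambda_L)^2\rfloor$. For small $a$ we have $1/\lambda>a$. Since $s/a^{2r+2}\to\infty$, we also have $\varphi_k\le s$ for all $k\ge2$. Theorem \ref{thm1} with $d=1$ gives $\bar\mu\ge m$. Thus $\liminf a^2\bar\mu\ge\lambda_L^{-2}$. As $L\to\infty$, $\lambda_L$ tends to the spectral radius of the path with $r+1$ vertices, which is $2\cos\frac\pi{r+2}$.
\end{proof}

The limits in Theorem \ref{thm6} are $1,\ 2,\ (3+\sqrt5)/2,\ 3,\ldots$, and they tend to 4.

\begin{cor}\label{cor2}
The constant $4$ in Theorem \ref{thm2} cannot be decreased, even for $g=1$.
\end{cor}

\section{Concluding Remarks}

We end with three questions that our arguments leave open.

\subsection{Towards the case of three points}

Theorem \ref{thm4} shows that the exception $m=2$ in Theorem \ref{thm3} is necessary. We do not know whether the exception $m=3$ is. The function of Lemma \ref{lem3} does not suffice to remove it. For $\theta=\pi/3$ there are stars with $t_1=t_2$ close to $(2+\sqrt2)/4$ and $t_3$ close to $1/\sqrt2$, and for them $\varphi(\gamma_1\gamma_2\gamma_1\gamma_2\gamma_1)\approx0.55>s$.

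\subsection{Codes in a fixed dimension}

The codes of Theorem \ref{thm1} have very large dimension. How fast does $\bar h(n)$ approach $\bar h$? In the four-dimensional experiment reported in \cite[Sect.~3.4]{mus23} the local maximum is attained by two points. This is the case in which Theorem \ref{thm4} exhibits a loss, so it would be worth computing $\bar h(4)$ for that weight.

\subsection{The best constant for a given angle}

Let $c(\theta)$ be the least number such that $\hat h\le c(\theta)\bar h$ for all $a$ and $g$. We have proved that $c(\theta)\le4$, that $c(\pi/3)=5/4$, and that $c(\theta)\to4$ as $\theta\to\pi/2$. What is $c(\theta)$ for other angles?

\end{document}
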